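\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\thmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\newcommand{\closed}{\hfill$\bullet$}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\CVaR}{\operatorname{CVaR}}
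\newcommand{\ov}{\operatorname{ov}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hhat}{\widehat{h}^N}
\allowdisplaybreaks

\title{Exponential Sample Complexity of CVaR-based Wardrop Path Flows\\
in a Random Routing Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample average approximation (SAA) of a Wardrop equilibrium based on
conditional value-at-risk (CVaR) converges exponentially fast in the space of
path flows, at a rate governed by an unspecified stability modulus. We show how
poor this rate must be on typical instances of a simple game. The network is a
chain of $k$ pairs of parallel edges, so it has $|\PP|=2^k$ paths. Costs are
affine, and delays are independent Bernoulli variables with probabilities of
order $1/k$. The delay rates and free-flow times are drawn at random from a
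box. The equilibrium is then almost surely unique, and polynomially many
samples determine its edge flows. Let $K$ be the exponential of the entropy of
the nominal traffic splits, so that $K=|\PP|$ for even splits. Fix $\gamma>0$
and let $k\to\infty$. With at most $K^{2-\gamma}$ samples, the path flow
returned by any estimator is asymptotically disjoint from the equilibrium. For
SAA this remains true up to $K^{4-\gamma}$ samples. The first exponent is sharp
for the task of listing a few paths that carry the equilibrium flow. The second
is sharp on a balanced subfamily of games. There SAA recovers the path flow
from $|\PP|^{4+\gamma}$ samples, while an estimator that uses the independence
of the delays needs only $|\PP|^{2+\gamma}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a network in which one unit of demand is divided among a set $\PP$ of
paths. Under the path flow $h$, path $p$ has cost $C_p(h,u)$, where $u$ is a
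random vector of delays. Travelers rank paths by
\[
  G_p(h)=\CVaR_\alpha[C_p(h,u)]
  =\inf_{t\in\R}\Bigl\{t+\frac1\alpha\,\E[C_p(h,u)-t]_+\Bigr\},
  \qquad \alpha\in(0,1).
\]
A flow is a \emph{CVaR-based Wardrop equilibrium} (CWE) if it uses only paths
that minimize $G_p(h)$. Sample average approximation (SAA) replaces the law of
$u$ by the empirical law of $N$ independent samples. Write $\Sc$ and
$\widehat\Sc^N$ for the equilibrium sets of the true and the empirical game.
For Lipschitz costs with values in $[\ell,L]$, Cherukuri
\cite[Section 5]{Che22}, following \cite{Che19}, gives a guarantee of the form
\begin{equation}\label{eq:source}
  \Pb\bigl(\Db(\widehat\Sc^N,\Sc)\le\epsilon\bigr)\ \ge\
  1-c_\epsilon\exp\Bigl(-\frac{\alpha\,\delta(\epsilon)^2}
  {44\,|\PP|\,(L-\ell)^2}\,N\Bigr).
\end{equation}
Here $\Db$ is the largest Euclidean distance from an empirical equilibrium to
$\Sc$, and $\delta(\epsilon)$ is a stability modulus of $\Sc$. That paper
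estimates $\delta$ for strongly monotone maps with additive noise. Its routing
example has affine edge costs and independent additive delays, and reports the
error in the \emph{path} flow. Such a map is not strongly monotone in $h$ once
different path flows can produce the same edge flows. The number of samples
that \eqref{eq:source} asks for is then unknown.

One can make $\delta$ small by tuning the data to lie near a tie between two
flows. The more useful question is whether it is small for \emph{typical} data.
We show that it can be. In the game studied here, randomly chosen data give a
unique equilibrium, and yet SAA needs about $|\PP|^4$ samples before its output
overlaps that equilibrium appreciably. The network has only $2\log_2|\PP|$
edges.

With additive path costs, equilibrium path flows are usually not unique. A
standard remedy is to select the one of maximum entropy \cite{RMH89}, which
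depends continuously on the data \cite{LN10}. Risk aversion makes path costs
nonadditive \cite{OS10,NS14}, so the model itself can make the selection. The
stochastic approximation schemes for CVaR-based variational inequalities in
\cite{VC22} assume strict monotonicity, which fails in our game. In stochastic
optimization, the sample size for exact recovery by SAA has been tied to a
condition number \cite{SHK02}, and SAA can fall short of instance-wise lower
bounds \cite{JP26}. We know of no earlier lower bound for estimating the path
flows of a risk-averse equilibrium.

Our mechanism is number partitioning. When the value-at-risk of every path is
at the same atom, CVaR is an additive cost plus a strictly convex function of
one weighted sum along the path. Random additive terms would normally separate
the best path from its competitors by an inverse polynomial gap \cite{BV06}. At
an equilibrium, however, congestion cancels those terms. What remains is to
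make the weighted sum as nearly constant as possible under given marginals,
which is the problem of joint mixability \cite{WW16}. The exponentially small
optimum of random number partitioning is classical \cite{KKLO86,BCP01}, and the
instability of its solutions is studied in \cite{GK23}. We use the second
moment method of that literature. We need more than one good partition, namely
a mixture of them with a prescribed mean. The entropy exponent that results
parallels the threshold of \cite{DFM92} for convex hulls of random vertices of
the cube.

The results concern the random game of Section~\ref{sec:prelims}, a chain of
$k$ pairs of parallel edges with affine costs and independent Bernoulli delays.
Its effective number of paths $K$ grows exponentially in $k$, and equals
$|\PP|$ when the nominal splits are even. For fixed $\alpha\in(0,1)$ and
$\gamma>0$, and as $k\to\infty$, we prove the following.
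\begin{enumerate}
\item If $N\le K^{2-\gamma}$, the expected overlap between the equilibrium and
  the output of any estimator tends to zero. The estimator may know the model
  and all parameters but one (Theorem~\ref{th:any}).
\item For SAA the expected overlap tends to zero whenever $N\le K^{4-\gamma}$
  (Theorem~\ref{th:saa}).
\item The shortest list of paths that can be computed from the data and carries
  most of the equilibrium flow has length $K^{o(1)}(1+K/\sqrt N)$
  (Theorems~\ref{th:any} and~\ref{th:list}).
\item On a balanced subfamily, SAA fails for $|\PP|\le N\le|\PP|^{4-\gamma}$ and
  recovers the path flow for $N\ge|\PP|^{4+\gamma}$. A plug-in estimator
  recovers it for $N\ge|\PP|^{2+\gamma}$ (Theorem~\ref{th:balanced}).
\end{enumerate}
Outside the balanced subfamily we prove no matching upper bound for recovering
the whole path flow. Our arguments also use the atoms of the delays, so they do
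not cover the uniform delays in the example of \cite{Che22}.

\medskip\noindent\textbf{Notation:}
The Euclidean norm is $\norm{\cdot}$. For a measure $Q$ and a function $f$ we
write $Q[f]=\int f\,dQ$. Flows are probability measures on $\PP$, so
$h[f]=\sum_p h_pf(p)$. The letters $c,C$ denote positive constants that may
change from line to line. They depend only on the model constants
$\alpha,a,b,\sigma$ below and on the slack parameters $\gamma,\zeta$. All
statements hold for sufficiently large $k$.

\section{Preliminaries}\label{sec:prelims}

\subsection{The Routing Game}

Fix $\alpha\in(0,1)$, $\sigma\in[0,1)$, and $0<a<b$ such that
\begin{equation}\label{eq:ab}
  1-(1+b)\ee^{-b}<\alpha<1-\ee^{-a}.
\end{equation}
Such $a$ and $b$ exist for every $\alpha$: take both slightly above
$-\log(1-\alpha)$. For the level $\alpha=0.05$ used in \cite{Che22}, one may
take $a=0.1$ and $b=0.3$.

The nodes are $0,1,\dots,k$, with unit demand from $0$ to $k$. Two edges,
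$(i,+1)$ and $(i,-1)$, lead from $i-1$ to $i$; subdividing them gives a simple
graph. Thus $\PP=\{-1,1\}^k$. For a flow $h$ put $y(h)=\sum_ph_p\,p$. The edge
$e=(i,\pm1)$ carries flow $\ell_e=(1\pm y_i)/2$ and has cost
\[
  1\mp\tau_i+2\ell_e+u_e .
\]
The vector $\tau$ specifies the free-flow times. The delays $u_e\in\{0,1\}$ are
independent, with
\[
  \Pb(u_e=1)=\pi_e:=1-\ee^{-\lambda_e},\qquad
  \lambda\in\Omega:=[a/k,b/k]^{2k}.
\]
Their joint law is denoted by $P_\lambda$. With $Z_p=\sum_{e\in p}u_e$, the
path costs are
\[
  C_p(h,u)=2k+p^\top(y(h)-\tau)+Z_p .
\]
These costs are Lipschitz in $h$ and the delays are bounded, as
\eqref{eq:source} requires.

Without delays the equilibrium would have $y=\tau$. For $z\in(-1,1)^k$, let
$\mu_z$ be the product measure on $\PP$ with mean $z$, and set
\[
  K(z):=\exp\Bigl(-\sum_p\mu_z(p)\log\mu_z(p)\Bigr).
\]
We call $K(z)$ the effective number of paths. Note that $K(0)=|\PP|$, and that
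$K(z)\ge\ee^{ck}$ when $\norm{z}_\infty\le\bar\sigma:=(1+\sigma)/2$.

\begin{definition}\thmtitle{Random game}
Fix any $\bar\tau\in[-\sigma,\sigma]^k$ and put $K:=K(\bar\tau)$. In the
\emph{random game}, $\lambda$ is uniform on $\Omega$, and $\tau$ is independent
of $\lambda$ and uniform on $\bar\tau+[-k^{-1/4},k^{-1/4}]^k$. \closed
\end{definition}

An \emph{estimator} is a measurable, possibly randomized, function of $\tau$
and of $N\ge1$ independent samples of $u$. We write $\hhat$ for any estimator
that returns an element of $\widehat\Sc^N$. Unless stated otherwise,
expectations are over the game, the samples and the randomization.

We compare flows through their \emph{overlap}
\[
  \ov(h,h'):=\sum_p\min\{h_p,h'_p\}=1-\tfrac12\norm{h-h'}_1 .
\]
Since $\norm{h-h'}\ge\norm{h'}-\ov(h,h')$, a small overlap also forces a large
Euclidean error.

\subsection{CVaR of Integer-valued Delays}

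For a law $Q$ on $\{0,1\}^{2k}$, let $\kappa_Q(p)$ be the CVaR of $Z_p$. The
CWE under $Q$ are exactly the minimizers of the convex function
\begin{equation}\label{eq:potential}
  J_Q(h):=\tfrac12\norm{y(h)-\tau}^2+h[\kappa_Q],
\end{equation}
because its partial derivative in $h_p$ is $G_p(h)-2k$.

Call $Q$ \emph{regular} if $Q(Z_p\ge2)\le\alpha\le Q(Z_p\ge1)$ for all $p$. The
infimum defining CVaR is then attained at $t=1$, so
\begin{equation}\label{eq:regular}
  \kappa_Q(p)=1+\alpha^{-1}Q[\phi_p],\qquad
  \phi_p:=[Z_p-1]_+=Z_p-1+\one\{Z_p=0\}.
\end{equation}
Let $\Lambda(p)=\sum_{e\in p}\lambda_e\in[a,b]$. Under $P_\lambda$, the
variable $Z_p$ vanishes with probability $\ee^{-\Lambda(p)}$. It is also
stochastically dominated by a Poisson variable of mean $b$. By \eqref{eq:ab},
$P_\lambda$ is regular with a constant margin.

Suppose that $Q$ is within total variation distance $o(1)$ of $P_\lambda$, and
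let $\widehat Q$ be the empirical law of $N\ge k^2$ samples from $Q$. We have
$0\le\phi_p\le k$. Hoeffding's inequality and a union bound over $\PP$ show
that, with probability at least $1-\ee^{-ck}$,
\begin{equation}\label{eq:hoeffding}
  \widehat Q\text{ is regular}\qquad\text{and}\qquad
  \max_p|\kappa_{\widehat Q}(p)-\kappa_Q(p)|\le\frac{k^{3/2}}{\alpha\sqrt N}.
\end{equation}

\section{Structure of the Equilibrium}\label{sec:structure}

Put $\Pi(p)=\sum_{e\in p}\pi_e$, and extend $\Lambda$ and $\Pi$ to affine
functions on $\R^k$. By \eqref{eq:regular}, $\kappa_{P_\lambda}$ is the
restriction to $\PP$ of the convex function
\begin{equation}\label{eq:kappa}
  \kappa(x):=1+\alpha^{-1}\bigl(\Pi(x)-1+\ee^{-\Lambda(x)}\bigr).
\end{equation}
We abbreviate $J_{P_\lambda}$ to $J$.

\subsection{Uniqueness and Edge Flows}

The first lemma shows that the path flow is a well-defined target, and that the
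edge flows are easy to estimate.

\begin{lemma}\thmtitle{Uniqueness and edge flows}\label{le:unique}
\begin{enumerate}
\item For almost every $\lambda$ and every $\tau$, the CWE $h^*$ is unique and
  uses at most $k+1$ paths.
\item For every $\lambda$ and $\tau$ and for $N\ge k^2$, we have
  $\norm{y(\hhat)-y(h^*)}^2\le 2k^{3/2}/(\alpha\sqrt N)$ with probability at
  least $1-\ee^{-ck}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $h_Q$ minimizes $J_Q$, then
$J_Q(h)-J_Q(h_Q)\ge\frac12\norm{y(h)-y(h_Q)}^2$ for every flow $h$. Add this
inequality for the true and the empirical law, and use \eqref{eq:hoeffding}.
This gives (ii).

The same inequality shows that all equilibria have the same $y$. They therefore
have the same set $\mathcal M$ of minimum-cost paths. On $\mathcal M$ the
function $\kappa$ agrees with an affine function, and hence so does
$\ee^{-\Lambda}$. If $\mathcal M$ is affinely dependent, then
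$\sum_pn_p\ee^{-\Lambda(p)}=0$ for some nonzero integer vector $n$. For fixed
$n\ne0$ the left side is a nonzero analytic function of $\lambda$, as the
linear forms $\lambda\mapsto\Lambda(p)$ are distinct. Thus, outside a null set
of $\lambda$, the set $\mathcal M$ is affinely independent. It then has at most
$k+1$ elements, and $y$ determines the flow on it.
\end{proof}

\subsection{Concentration on a Thin Slab}

We next remove the additive part of the cost. Throughout, $e_0:=(1,+1)$.

\begin{lemma}\thmtitle{Reduction to number partitioning}\label{le:reduce}
Let $\lambda\in\Omega$ and $\norm{\tau}_\infty\le\bar\sigma$. There is a unique
$z\in[-1,1]^k$ with $z+\nabla\kappa(z)=\tau$, and
$\norm{z-\tau}_\infty\le C/k$. Define
\[
  s(p):=\Lambda(p)-\Lambda(z),\qquad
  B(p):=\alpha^{-1}\ee^{-\Lambda(z)}\psi(s(p)),\qquad
  \psi(s):=\ee^{-s}-1+s,
\]
and $\LL_\rho:=\{p:|s(p)|\le\rho\}$. The following hold.
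\begin{enumerate}
\item $cs^2\le B\le Cs^2$ and, up to an additive constant,
  \begin{equation}\label{eq:reduce}
    J(h)=\tfrac12\norm{y(h)-z}^2+h[B].
  \end{equation}
\item For fixed $\tau$, we have $\norm{\partial z/\partial\lambda_e}\le C$ and
  $|\partial s(p)/\partial\lambda_e|\le C$ for every $e$ and $p$.
\item Fix $p$, all rates other than $\lambda_{e_0}$, and either $\tau$ or $z$.
  The values of $\lambda_{e_0}$ for which $p\in\LL_\rho$ form a set of length
  at most $C\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the cube $[-1,1]^k$ we have $\norm{\nabla\kappa}_\infty\le C/k$. The
minimizer over the cube of the strongly convex function
$\frac12\norm{x-\tau}^2+\kappa(x)$ is therefore interior. It is the required
point $z$.

By \eqref{eq:kappa}, $B(p)=\kappa(p)-\kappa(z)-\nabla\kappa(z)^\top(p-z)$.
Expanding $\norm{y-\tau}^2$ around $z$ and using $\tau-z=\nabla\kappa(z)$ gives
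\eqref{eq:reduce}. The bounds on $B$ hold because $|s|\le b$ and
$\Lambda(z)\in[a,b]$.

Implicit differentiation gives
$\partial z/\partial\lambda_e
=-(I+\nabla^2\kappa)^{-1}\partial_{\lambda_e}\nabla\kappa$,
whose norm is at most $C$. Since $\norm{\nabla\Lambda}\le C/\sqrt k$, we get
for $e=(i,\pm1)$ that
\[
  \partial s(p)/\partial\lambda_e=\pm\tfrac12(p_i-z_i)+O(k^{-1/2}).
\]
The error term is absent if $z$ is held fixed instead of $\tau$. In both cases
the derivative is bounded, has constant sign, and has modulus at least $c$.
This proves (ii) and (iii).
\end{proof}

We call $z$ the \emph{center} of the game. It is convenient to prescribe the
center rather than $\tau$. Let
$\ZZ:=[-\sigma-2k^{-1/4},\sigma+2k^{-1/4}]^k$. For $z\in\ZZ$, let $\GG(z)$ be
the game in which $\lambda$ is uniform on $\Omega$ and
$\tau=z+\nabla\kappa(z)$. The next result is proved in the appendix.

\begin{lemma}\thmtitle{A flow on a thin slab}\label{le:slab}
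Let $\zeta\in(0,1)$, $z\in\ZZ$ and $r=K(z)^{-1+\zeta}$. In $\GG(z)$, with
probability at least $1-\ee^{-ck}$, there is a flow $h^\circ$ supported on
$\LL_r$ with $\norm{y(h^\circ)-z}\le r$.
\end{lemma}

On this event, the inequality $J(h^*)\le J(h^\circ)$ and \eqref{eq:reduce} give
\begin{equation}\label{eq:local}
  \norm{y(h^*)-z}^2+h^*[s^2]\le Cr^2 .
\end{equation}
The following lemma carries bounds from $\GG(z)$ to the random game.

\begin{lemma}\thmtitle{Change of variables}\label{le:transfer}
There is a cube $\ZZ_0\subset\ZZ$ on which $K(z)=K\ee^{O(k^{3/4})}$ and which
has the following property. For every measurable $F(\lambda,\tau)\ge0$, the
expectation in the random game satisfies
\[
  \E F\le\ee^{Ck^{1/4}}\sup_{z\in\ZZ_0}\E_{\GG(z)}F .
\]
\end{lemma}
\begin{proof}
The center of the random game lies in the cube $\ZZ_0$ around $\bar\tau$ with
half-side $k^{-1/4}+C/k$. The estimate for $K(z)$ holds because $\log K(z)$ has
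bounded partial derivatives on $\ZZ$. For fixed $\lambda$, the map
$z\mapsto\tau$ is injective, with Jacobian determinant
$1+\alpha^{-1}\ee^{-\Lambda(z)}\norm{\nabla\Lambda}^2\le2$. So the density of
$z$ given $\lambda$ is at most $2(1+Ck^{-3/4})^k$ times the uniform density on
$\ZZ_0$.
\end{proof}

\begin{corollary}\thmtitle{Localization of the equilibrium}\label{co:local}
Let $\zeta\in(0,1)$ and $\rho=K^{-1+\zeta}$. In the random game, with
probability at least $1-\ee^{-ck}$, we have $\norm{y(h^*)-z}\le\rho$ and
$h^*(\LL_\rho)\ge1-\ee^{-ck}$.
\end{corollary}
\begin{proof}
Apply \eqref{eq:local} with $\zeta/2$ in place of $\zeta$, and use Markov's
inequality for $s^2$ under $h^*$. Then apply Lemma~\ref{le:transfer} to the
indicator of the exceptional event.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The equilibrium lives on a slab of width about $1/K$. The samples locate this
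slab only to within about $N^{-1/2}$, which leads to the exponent $2$. The cost
of leaving the slab is quadratic in the distance. So it is of order $K^{-2}$ at
this scale, and SAA must see it through errors of order $N^{-1/2}$. This leads
to the exponent $4$.

\subsection{Arbitrary Estimators}

\begin{theorem}\thmtitle{Lower bound for every estimator}\label{th:any}
Let $\gamma\in(0,1)$ and consider the random game.
\begin{enumerate}
\item If an estimator returns a set $\Ac$ of at most $M$ paths and
  $M\sqrt N\le K^{1-\gamma}$, then $\E\,h^*(\Ac)\le\ee^{-ck}$.
\item If an estimator returns a flow $\widetilde h$ and $N\le K^{2-\gamma}$,
  then $\E\ov(\widetilde h,h^*)\le\ee^{-ck}$.
\end{enumerate}
Both statements remain true if the estimator is told $\lambda_e$ for all
$e\ne e_0$.
\end{theorem}
\begin{proof}
Condition on $\tau$, on the randomization, and on the rates and samples of all
edges other than $e_0$. The rate $\lambda_{e_0}$ is still uniform, with density
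$k/(b-a)$. The set $\Ac$ is now a function of the sequence in $\{0,1\}^N$
observed on $e_0$. For each sequence, Lemma~\ref{le:reduce}(iii) shows that the
values of $\lambda_{e_0}$ for which $\Ac$ meets $\LL_\rho$ have length at most
$CM\rho$. Bounding the probability of each sequence by its maximum over
$\pi_{e_0}$, we get
\begin{equation}\label{eq:hit}
  \Pb(\Ac\cap\LL_\rho\ne\emptyset)
  \le CkM\rho\sum_{n=0}^N\binom Nn\Bigl(\frac nN\Bigr)^n
      \Bigl(1-\frac nN\Bigr)^{N-n}
  \le CkM\rho\sqrt N .
\end{equation}
The last step uses Stirling's formula, by which the term with $0<n<N$ is at
most $\sqrt{N/(n(N-n))}$.

Take $\rho=K^{-1+\gamma/4}$. Since
$h^*(\Ac)\le\one\{\Ac\cap\LL_\rho\ne\emptyset\}+h^*(\PP\setminus\LL_\rho)$,
part (i) follows from \eqref{eq:hit} and Corollary~\ref{co:local}.

For (ii), let $\Ac$ consist of one path drawn from $\widetilde h$. Then
\eqref{eq:hit} gives $\E\,\widetilde h(\LL_\rho)\le CkK^{-\gamma/4}$. Conclude
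with
$\ov(\widetilde h,h^*)\le\widetilde h(\LL_\rho)+h^*(\PP\setminus\LL_\rho)$.
\end{proof}

\subsection{Sample Average Approximation}

For $N$ well above $K^2$ the data do locate the slab, so a different argument
is needed. We make an undetectable change in the law of the delays that
penalizes the equilibrium paths. We then compare the resulting SAA solution
with that of a nearby game in which the position of the slab has been
forgotten.

\begin{proposition}\thmtitle{SAA in a game with prescribed center}\label{pr:saa}
Let $\gamma\in(0,1)$, $z\in\ZZ$ and $K(z)\le N\le K(z)^{4-\gamma}$. In $\GG(z)$
we have $\E\ov(\hhat,h^*)\le\exp(-ck^{1/3})$.
\end{proposition}
\begin{proof}
Set
\[
  g=K(z)^{-\gamma/100},\quad r=\frac1{gK(z)},\quad \rho=\frac rg,\quad
  \eta=gN^{-1/2},\quad D=g^2N^{-1/4}.
\]
Then $g\le\ee^{-ck}$, and the bounds on $N$ give
\begin{equation}\label{eq:scales}
  N^{-1/8}\le g,\qquad \eta\le D,\qquad r\le N^{-1/4},\qquad \rho/D\le g^{21}.
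\end{equation}
In this proof $X\lesssim Y$ means $X\le k^CY$.

Call $\lambda$ \emph{good} if the conclusions of Lemma~\ref{le:unique}(i) and
Lemma~\ref{le:slab} hold, with this $r$. This has probability at least
$1-\ee^{-ck}$. For good $\lambda$, let $\VV$ be the set of paths in $\LL_\rho$
that $h^*$ uses. By \eqref{eq:local}, $h^*(\VV)\ge1-Cg^2$, and so
$1\le|\VV|\le k+1$. It suffices to bound the expectation of
$\hhat(\VV)\one\{\lambda\text{ good}\}$.

\emph{Step 1: a contaminated law.}
Let $\vartheta=k^{-2/3}$. For a path $v$, let $\nu_v$ be the law under which
the edges of $v$ have no delay and the other edges are delayed independently
with probability $\vartheta$. For good $\lambda$, let $\nu$ be the average of
$\nu_v$ over $v\in\VV$. Writing $d$ for the Hamming distance, we have
\[
  f(p):=\nu(Z_p=0)=\frac1{|\VV|}\sum_{v\in\VV}(1-\vartheta)^{d(p,v)} .
\]
Put $Q=(1-\eta)P_\lambda+\eta\nu$. The chi-square divergence satisfies
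\[
  1+\chi^2(\nu_v\|P_\lambda)
  =\prod_{e\in v}\frac1{1-\pi_e}
   \prod_{e\notin v}\Bigl(\frac{(1-\vartheta)^2}{1-\pi_e}
   +\frac{\vartheta^2}{\pi_e}\Bigr)\le\ee^{Ck^{2/3}} .
\]
By convexity the same bound holds for $\nu$. Hence
$N\chi^2(Q\|P_\lambda)=N\eta^2\chi^2(\nu\|P_\lambda)\le g^2\ee^{Ck^{2/3}}$, and
the total variation distance between $Q^N$ and $P_\lambda^N$ is at most
$\ee^{-ck}$. We may therefore replace $\hhat$ by the flow $h''$ that the same
estimator returns from $\tau$ and $N$ samples of $Q$.

\emph{Step 2: a rounded game.}
Divide $[a/k,b/k]$ into equal intervals of length between $D/2$ and $D$. Obtain
$\lambda'$ from $\lambda$ by moving $\lambda_{e_0}$ to the left endpoint of its
interval. Consider the game with rates $\lambda'$ and center $z$, and denote
its functions by $s'$ and $B'$. Let $h'$ be an SAA solution of this game,
computed from $N$ samples of $P_{\lambda'}$. Given $\lambda'$ and $h'$, the
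rate $\lambda_{e_0}$ is still uniform on its interval. By
Lemma~\ref{le:reduce}(iii),
\begin{equation}\label{eq:forget}
  \Pb(v\in\LL_\rho\mid\lambda',h')\le C\rho/D\le Cg^{21}
  \qquad\text{for every }v\in\PP .
\end{equation}
Also $|s-s'|\le D$, and therefore
\begin{equation}\label{eq:BB}
  |B-B'|\le CD(|s|+D).
\end{equation}

\emph{Step 3: comparison of $h'$ and $h''$.}
Fix a good $\lambda$. The laws $P_{\lambda'}$ and $Q$ are within total
variation distance $D+\eta\le2D$. Couple the two samples in independent pairs,
each pair differing with probability at most $2D$. Let $\widehat P'$ and
$\widehat Q$ be the empirical laws, and put
\[
  \xi'=\kappa_{\widehat P'}-\kappa_{P_{\lambda'}},\qquad
  \xi''=\kappa_{\widehat Q}-\kappa_Q .
\]
When both empirical laws are regular, \eqref{eq:regular} shows that
$\alpha(\xi''-\xi')(p)$ is a centered average of $N$ independent variables.
These are bounded by $k$ and have second moment at most $2Dk^2$. We use
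\eqref{eq:hoeffding}, Bernstein's inequality, a union bound over $p$, and
\eqref{eq:scales}. With probability at least $1-\ee^{-ck}$, they give for all
paths
\begin{equation}\label{eq:noise}
  |\xi'|+|\xi''|\lesssim N^{-1/2},\qquad
  |\xi''-\xi'|\lesssim\sqrt{D/N}+1/N\le2\eta g .
\end{equation}
We work on this event.

By \eqref{eq:regular}, $\kappa_Q-\kappa_{P_\lambda}=(\eta/\alpha)(f+m)$, where
$m(p)=(\nu-P_\lambda)[Z_p]-\ee^{-\Lambda(p)}$ and $|f+m|\le k$. By
\eqref{eq:potential} and \eqref{eq:reduce}, the flows $h'$ and $h''$ minimize,
respectively,
\begin{align*}
  J'(h)&=\tfrac12\norm{y(h)-z}^2+h[B'+\xi'],\\
  J''(h)&=\tfrac12\norm{y(h)-z}^2+h\bigl[B+\xi''+(\eta/\alpha)(f+m)\bigr].
\end{align*}
Compare each minimizer with the flow $h^\circ$ of Lemma~\ref{le:slab}. Since
$r^2$, $D^2$ and $\eta$ are all at most $N^{-1/2}$, we obtain
\[
  \norm{y(h)-z}^2+h[s^2]\lesssim N^{-1/2}\qquad\text{for }h\in\{h',h''\}.
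\]
This has two consequences. First, \eqref{eq:BB} gives
$h[\,|B-B'|\,]\lesssim DN^{-1/4}=\eta g$ for both flows. Second,
$|h'[m]-h''[m]|\lesssim N^{-1/4}\le g$. Indeed, the first term of $m$ is affine
in $p$ with bounded slopes, and the second equals $-\ee^{-\Lambda(z)}+O(|s|)$.

Adding $J''(h'')\le J''(h')$ and $J'(h')\le J'(h'')$ gives
\[
  (h''-h')\bigl[B-B'+\xi''-\xi'+(\eta/\alpha)(f+m)\bigr]\le0 .
\]
With \eqref{eq:noise} and the two consequences above, this yields
$h''[f]\le h'[f]+k^Cg$. Since $f\ge1/(k+1)$ on $\VV$,
\begin{equation}\label{eq:compare}
  h''(\VV)\le(k+1)\,h'[f]+k^Cg .
\end{equation}

\emph{Step 4: conclusion.}
Choose a constant $\beta>0$ so that a Hamming ball of radius $\beta k$ contains
at most $1/g$ paths. Since $\VV\subset\LL_\rho$,
\[
  f(p)\le(1-\vartheta)^{\beta k}
  +\sum_{v:\,d(p,v)\le\beta k}\one\{v\in\LL_\rho\}.
\]
The right side is defined for all $\lambda$, good or not. By \eqref{eq:forget},
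its average under $h'$ has expectation at most
$\exp(-\beta k^{1/3})+Cg^{20}$. Substituting this in \eqref{eq:compare} proves
the claim.
\end{proof}

\begin{theorem}\thmtitle{Lower bound for SAA}\label{th:saa}
Let $\gamma\in(0,1)$ and $N\le K^{4-\gamma}$. In the random game,
\[
  \E\ov(\hhat,h^*)\le\exp(-ck^{1/3}).
\]
\end{theorem}
\begin{proof}
For $N\le K^{3/2}$ this follows from Theorem~\ref{th:any}. Otherwise
$K(z)\le N\le K(z)^{4-\gamma/2}$ for all $z\in\ZZ_0$. Apply
Proposition~\ref{pr:saa}, and then Lemma~\ref{le:transfer} with $F$ equal to
the expected overlap given the game. The factor $\ee^{Ck^{1/4}}$ is absorbed.
\end{proof}

\begin{remark}\thmtitle{Consequence for sample guarantees}
Take $\bar\tau=0$ and any $N\le|\PP|^{4-\gamma}$. By Lemma~\ref{le:unique},
$\norm{h^*}\ge(k+1)^{-1/2}$. Theorem~\ref{th:saa} and Markov's inequality then
show that, for all but a vanishing fraction of games,
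\[
  \Db(\widehat\Sc^N,\Sc)\ge\norm{\hhat-h^*}\ge(1-o(1))\norm{h^*}
\]
with probability $1-o(1)$. For $\epsilon=\frac12(k+1)^{-1/2}$, the left side of
\eqref{eq:source} thus tends to zero. No sharper concentration inequality,
covering argument or estimate of $\delta$ can make that guarantee informative
at this sample size.

The obstruction is due to risk aversion. If CVaR is replaced by expectation,
then $\Sc$ consists of all flows with a certain value $y^*$ of $y$. The
empirical value $\widehat y$ satisfies
$\E\norm{\widehat y-y^*}_1\le C\sqrt{k/N}$. Moving an amount
$|\widehat y_i-y_i^*|/2$ of flow to the other edge of stage $i$, for each $i$,
turns an empirical equilibrium into a true one. Hence
$\E\,\Db(\widehat\Sc^N,\Sc)\le C\sqrt{k/N}$ in the risk-neutral game. \closed
\end{remark}

\section{Sharpness of the Exponents}\label{sec:sharp}

Both results of this section use the empirical frequency of a delay on each
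edge, projected onto $[1-\ee^{-a/k},1-\ee^{-b/k}]$. Let
$\widehat\lambda\in\Omega$ be the corresponding vector of rates. Let
$\widehat z$, $\widehat s$ and $\widehat B$ be the objects of
Lemma~\ref{le:reduce} for $(\widehat\lambda,\tau)$. The \emph{plug-in
estimator} returns a CWE under $P_{\widehat\lambda}$.

We have $\E\norm{\widehat\lambda-\lambda}_1\le C\sqrt{k/N}$. By Markov's
inequality and Lemma~\ref{le:reduce}(ii), there is a constant $C_0$ such that,
with probability $1-o(1)$,
\begin{equation}\label{eq:plug}
  \norm{\widehat z-z}+\max_p|\widehat s(p)-s(p)|\le\Delta_N:=C_0k/\sqrt N .
\end{equation}

\subsection{Listing the Equilibrium Paths}

The following result matches Theorem~\ref{th:any}(i).

\begin{theorem}\thmtitle{Optimal list size}\label{th:list}
Let $\gamma\in(0,1)$ and $N\ge1$. In the random game, some estimator returns a
set $\Ac$ of at most $K^\gamma(1+K/\sqrt N)$ paths with $\E\,h^*(\Ac)\to1$ as
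$k\to\infty$.
\end{theorem}
\begin{proof}
Let $I(p)=-\log\mu_{\bar\tau}(p)\ge0$. This function is affine in $p$ with
bounded slopes, and its affine extension has $I(\bar\tau)=\log K$. At most
$\ee^t$ paths have $I(p)\le t$. Put $\zeta=\gamma/3$ and
$\TT=\{p:I(p)\le(1+\zeta)\log K\}$.

We first show that $h^*(\TT)\to1$ in probability. Fix $\zeta'\in(0,1/2)$. By
Lemma~\ref{le:reduce}(iii), a given path lies in $\LL_\rho$ with probability at
most $Ck\rho$. So, with probability $1-o(1)$, no path with
$I\le(1-2\zeta')\log K$ lies in $\LL_{K^{-1+\zeta'}}$. By
Corollary~\ref{co:local}, with probability $1-o(1)$,
\[
  h^*\bigl[[\log K-I]_+\bigr]\le(2\zeta'+o(1))\log K,\qquad
  h^*[I]=I(y(h^*))=\log K+O(k^{3/4}).
\]
It follows that $h^*[[I-\log K]_+]\le(2\zeta'+o(1))\log K$. Hence
$h^*(\PP\setminus\TT)\le2\zeta'/\zeta+o(1)$, and $\zeta'$ is arbitrary.

Now let $\rho=K^{-1+\zeta}$ and
$\Ac=\{p\in\TT:|\widehat s(p)|\le\rho+\Delta_N\}$. Under \eqref{eq:plug},
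\[
  \TT\cap\LL_\rho\subset\Ac\subset\TT\cap\LL_{\rho+2\Delta_N}.
\]
The set on the left carries $1-o(1)$ of $h^*$, by the previous paragraph and
Corollary~\ref{co:local}. The set on the right has expected size at most
$Ck^2K^{2\zeta}(1+K/\sqrt N)$. So $\Ac$ exceeds the stated size with
probability $o(1)$. In that case we return the empty set instead.
\end{proof}

\subsection{Balanced Games}

We call $\GG(0)$ the \emph{balanced game}. In it the equilibrium is essentially
an optimal partition together with its complement, and we can locate the
threshold for SAA. Here $\tau$ is a function of $\lambda$, so
Theorem~\ref{th:any} does not apply. Neither estimator below uses $\tau$ to
infer $\lambda$.

\begin{theorem}\thmtitle{Threshold for SAA in the balanced game}\label{th:balanced}
Let $\gamma\in(0,1)$. In $\GG(0)$ the following limits hold in probability as
$k\to\infty$.
\begin{enumerate}
\item If $|\PP|\le N\le|\PP|^{4-\gamma}$, then $\norm{\hhat-h^*}_1\to2$.
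\item If $N\ge|\PP|^{4+\gamma}$, then $\norm{\hhat-h^*}_1\to0$.
\item If $N\ge|\PP|^{2+\gamma}$, then the plug-in estimator $\widetilde h$
  satisfies $\norm{\widetilde h-h^*}_1\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition~\ref{pr:saa} with $z=0$. For the other parts, put
$q=2^{\gamma k/20}$ and $\Delta=q^{-2}2^{-k}$. We have $s(-p)=-s(p)$. Let
$p^\circ$ minimize $|s|$, and let $\rho_1=|s(p^\circ)|$. By
Lemma~\ref{le:slab}, $\rho_1\le q2^{-k}$ with probability $1-o(1)$.

Paths $p$ and $p'\ne\pm p$ agree at some stage and disagree at another.
Conditioning on the rates at the remaining stages shows that $(s(p),s(p'))$ has
density at most $Ck^2$. The probability that some such pair has
$|s(p)|\le q2^{-k}$ and $\bigl||s(p')|-|s(p)|\bigr|\le\Delta$ is therefore at
most $C4^kk^2q2^{-k}\Delta=o(1)$. We may thus assume that
\begin{equation}\label{eq:gap}
  \rho_1\le q2^{-k},\qquad
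  |s(p)|\ge\rho_1+\Delta\quad\text{for all }p\ne\pm p^\circ .
\end{equation}

Let $h^\circ$ put mass $1/2$ on each of $\pm p^\circ$. Suppose that a flow $h$
minimizes $\frac12\norm{y(h)-z_1}^2+h[B_1]$, where
\begin{equation}\label{eq:stable}
  B_1(p)\ge B_1(p^\circ)+c\Delta^2\ \ (p\ne\pm p^\circ),\qquad
  |B_1(p^\circ)-B_1(-p^\circ)|+\norm{z_1}^2=o(\Delta^2).
\end{equation}
Comparison with $h^\circ$ gives
$\frac12\norm{y(h)-z_1}^2+c\Delta^2h(\PP\setminus\{\pm p^\circ\})=o(\Delta^2)$.
So $h$ puts mass $o(1)$ outside $\{\pm p^\circ\}$, and $y_1(h)=o(1)$. These two
facts give $\norm{h-h^\circ}_1=o(1)$. It remains to verify \eqref{eq:stable}
for the true, the empirical and the plug-in game.

For the true game, $(z_1,B_1)=(0,B)$. The function $\psi$ increases with $|s|$
on each side of zero, and $\psi(s)=s^2/2+O(|s|^3)$. Since
$(q2^{-k})^3=o(\Delta^2)$, condition \eqref{eq:stable} follows from
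\eqref{eq:gap}.

For SAA, $z_1=0$. By \eqref{eq:hoeffding}, $B_1$ differs from $B$ by at most
$Ck^{3/2}q^{-10}4^{-k}=o(\Delta^2)$.

For the plug-in estimator, $(z_1,B_1)=(\widehat z,\widehat B)$, and
\eqref{eq:plug} holds with $\Delta_N\le C_0kq^{-10}2^{-k}$. Thus
$|\widehat s(\pm p^\circ)|=\rho_1+O(\Delta_N)$, while
$|\widehat s|\ge\rho_1+\Delta-\Delta_N$ at all other paths. As
$q2^{-k}\Delta_N=o(\Delta^2)$, the argument for the true game applies again.
\end{proof}

\section{Conclusions}

On a chain with affine costs and independent Bernoulli delays, risk aversion
selects a unique path flow that is exponentially hard to estimate for typical
data. The edge flows of the same equilibrium are easy to estimate. Thus the
guarantee \eqref{eq:source} cannot be upgraded to a sample size polynomial in
the number of edges and in $1/\epsilon$, even for additive independent noise
and randomly perturbed data. In balanced games, SAA also needs about the square
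of the number of samples that suffices for a plug-in estimator. It remains open
whether $K^{2+\gamma}$ samples recover the whole path flow in the random game,
and whether a similar obstruction occurs for uniform or other log-concave
delays.

\section{Appendix}

We prove Lemma~\ref{le:slab}. A second moment calculation compares the
restriction of $\mu_z$ to the slab with a smoothed version. A fourth moment
argument, in the manner of \cite{Ber97}, then rules out a separating
hyperplane.

Fix $z\in\ZZ$, and write $\mu=\mu_z$ and $v_i=1-z_i^2\ge c$. Define
\[
  w_i=\frac{k(\lambda_{(i,+1)}-\lambda_{(i,-1)})}{b-a},\qquad
  S(p)=w^\top(p-z).
\]
Then $s=\frac{b-a}{2k}S$, so $|s|\le|S|$. The $w_i$ are independent with
density $[1-|w|]_+$. Their characteristic function satisfies
\begin{equation}\label{eq:char}
  0\le\Bigl(\frac{\sin(\omega/2)}{\omega/2}\Bigr)^2\le\frac1{1+c\omega^2}.
\end{equation}
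Let $T=\{p:\mu(p)\le K(z)^{-1+\zeta/2}\}$. Under $\mu$, the variable
$-\log\mu(p)$ is a sum of bounded independent terms with mean $\log K(z)$.
Hoeffding's inequality gives $\mu(T)\ge1-\ee^{-ck}$.

Let $\omega_0\in(0,1]$ be a small constant, chosen in the proof of
Lemma~\ref{le:coarse}. Define two kernels and two functionals by
\[
  \chi=\frac{\one_{[-r,r]}}{2r},\quad
  \chi_0(t)=\frac{\sin\omega_0t}{\pi t},\qquad
  W[g]=\mu[\one_T\,g\,\chi(S)],\quad W_0[g]=\mu[g\,\chi_0(S)].
\]
The functional $W$ is a nonnegative measure supported on $\LL_r$.

\begin{lemma}\thmtitle{Smoothing the slab}\label{le:fine}
If $g:\PP\to[-16,16]$ does not depend on $w$, then
$\E(W[g]-W_0[g])^2\le\ee^{-ck}$.
\end{lemma}
\begin{proof}
Let $R=\chi-\chi_0$. The part of $W_0[g]$ outside $T$ is at most $\ee^{-ck}$ in
modulus. It therefore suffices to bound
\[
  \sum_{p,p'\in T}\mu(p)\mu(p')\,|\Gamma(p,p')|,\qquad
  \Gamma(p,p'):=\E\bigl[R(S(p))R(S(p'))\bigr].
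\]
We distinguish three kinds of pairs.

First let $p'=\pm p$. Each $S(p)$ has density at most $C$, so
$|\Gamma|\le C\int R^2\le C/r$ by the Cauchy--Schwarz inequality. These pairs
contribute at most $CK(z)^{-1+\zeta/2}/r=CK(z)^{-\zeta/2}$.

Every other pair agrees at some stage $i$ and disagrees at some stage $j$. With
the remaining weights fixed, the map $(w_i,w_j)\mapsto(S(p),S(p'))$ has
determinant of modulus $2|p_i-z_i|\ge c$. The joint density is thus at most
$C$. Since $|S|\le2k$ and $\int_{-2k}^{2k}|R|\le Ck$, we get
$|\Gamma|\le Ck^2$. Put $\beta=(1-\bar\sigma^2)/4$. Under $\mu\otimes\mu$, each
stage agrees with probability at least $2\beta$ and disagrees with probability
at least $2\beta$. So the pairs with fewer than $\beta k$ agreements or fewer
than $\beta k$ disagreements have measure at most $\ee^{-ck}$. They form the
second kind, and contribute at most $\ee^{-ck}$.

For the remaining pairs, Plancherel's theorem gives
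\[
  |\Gamma|\le\iint|\widehat R(\omega)\widehat R(\omega')|\,
  |\Psi(\omega,\omega')|\,d\omega\,d\omega',\qquad
  \widehat R(\omega)=\frac{\sin r\omega}{r\omega}-\one\{|\omega|\le\omega_0\},
\]
where $\Psi$ is the characteristic function of $(S(p),S(p'))$. It is the
product over $i$ of \eqref{eq:char}, evaluated at
$\omega(p_i-z_i)+\omega'(p_i'-z_i)$. Let
$t=|\omega|+|\omega'|=\max\{|\omega+\omega'|,|\omega-\omega'|\}$. If
$|\omega+\omega'|\ge t/2$, this argument has modulus at least
$(1-\bar\sigma)t/2$ at every agreeing stage. Otherwise it has modulus at least
$|\omega-\omega'|-|\omega+\omega'|\ge t/2$ at every disagreeing stage. Hence
$|\Psi|\le(1+ct^2)^{-\beta k}$. Finally, $|\widehat R|\le r$ on
$[-\omega_0,\omega_0]$ and $|\widehat R|\le1$ elsewhere. It follows that
$|\Gamma|\le Cr^2+\ee^{-ck}$, and $r\le\ee^{-ck}$.
\end{proof}

\begin{lemma}\thmtitle{Moments of the smoothed slab}\label{le:coarse}
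Suppose that $V:=\sum_iv_iw_i^2\ge ck$. Let $\theta$ be a unit vector with
$\sum_i\theta_iv_iw_i=0$, and let $f(p)=\theta^\top(p-z)$. Then
\[
  |W_0[f]|\le C/k,\qquad W_0[f^2]\ge c/\sqrt k,\qquad |W_0[f^4]|\le C .
\]
\end{lemma}
\begin{proof}
The last bound holds because $\chi_0$ is bounded and $\mu[f^4]\le C$. For the
others we use
\[
  W_0[g]=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}
  \mu[g\,\ee^{\ii\omega S}]\,d\omega .
\]
Let $\varphi_i(t)=\log\mu[\ee^{\ii t(p_i-z_i)}]$. Near zero, uniformly in $i$,
\[
  \varphi_i(t)=-\tfrac12v_it^2+O(|t|^3),\quad
  \varphi_i'(t)=-v_it+O(t^2),\quad
  \varphi_i''(t)=-v_i+O(|t|).
\]
Put $\Phi(\omega)=\mu[\ee^{\ii\omega S}]=\exp\sum_i\varphi_i(\omega w_i)$. For
a small enough constant $\omega_0$ and all $|\omega|\le\omega_0$,
\[
  |\Phi(\omega)|\le\ee^{-V\omega^2/4},\qquad
  |\Phi(\omega)-\ee^{-V\omega^2/2}|\le Ck|\omega|^3\ee^{-V\omega^2/4}.
\]
Hence $W_0[1]=(2\pi V)^{-1/2}+O(1/k)$.

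Now differentiate
$\mu[\ee^{\ii\omega S+\ii tf}]=\exp\sum_i\varphi_i(\omega w_i+t\theta_i)$ once
and twice at $t=0$. The condition on $\theta$ and the bound
$\norm\theta_1\le\sqrt k$ give
$\sum_i\theta_i\varphi_i'(\omega w_i)=O(\sqrt k\,\omega^2)$. Therefore
\[
  \mu[f\ee^{\ii\omega S}]=\Phi(\omega)\,O(\sqrt k\,\omega^2),\qquad
  \mu[f^2\ee^{\ii\omega S}]
  =\Phi(\omega)\Bigl(\sum_i\theta_i^2v_i+O(|\omega|+k\omega^4)\Bigr).
\]
Integration yields $W_0[f]=O(1/k)$ and
$W_0[f^2]=W_0[1]\sum_i\theta_i^2v_i+O(1/k)$. Since $V\le k$ and $v_i\ge c$, the
claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:slab}]
There are at most $(k+1)^4$ monomials of degree at most four in the variables
$p_i-z_i$, and each is bounded by $16$. Apply Lemma~\ref{le:fine} and Markov's
inequality to each of them, and Hoeffding's inequality to $V$. With probability
at least $1-\ee^{-ck}$, we then have $V\ge ck$ and
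\[
  |W[f^j]-W_0[f^j]|\le\ee^{-ck},\qquad j\in\{1,2,4\},
\]
simultaneously for all $f(p)=\theta^\top(p-z)$ with $\norm\theta=1$. On this
event the bounds of Lemma~\ref{le:coarse} hold with $W$ in place of $W_0$. In
particular, $W\ne0$.

Let $\Theta$ be the orthogonal complement of the vector $(v_iw_i)_i$. Suppose
that $f\ge0$ on the support of $W$ for some unit vector $\theta\in\Theta$.
H\"older's inequality then gives
\[
  ck^{-3/2}\le W[f^2]^3\le W[f]^2\,W[f^4]\le Ck^{-2},
\]
which is false for large $k$. By the separation theorem, there is a flow
$h^\circ$ on the support of $W$ such that $y(h^\circ)-z$ has zero projection on
$\Theta$. That is, $y(h^\circ)-z=t\,(v_iw_i)_i$ for some $t\in\R$. Taking the
inner product with $w$ gives $|t|V=|h^\circ[S]|\le r$. Since
$\sum_iv_i^2w_i^2\le V$, we conclude that
$\norm{y(h^\circ)-z}\le r/\sqrt V\le r$.
\end{proof}

\end{document}
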